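# Where Agreement Ends in Second-Order Induction: The Threshold for Gaussian Noise and Small Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Argenziano and Gilboa's model of second-order induction, agents choose a similarity function by its leave-one-out fit to $n$ observations, paying a cost $c$ for each of the $m$ variables they use. Agents agree when variables are few and may disagree when variables are many. We locate the boundary. Suppose that the outcome is a Lipschitz function of a fixed set of continuously distributed variables plus Gaussian noise of variance $\sigma^2$, and that the other variables are i.i.d., continuously distributed and irrelevant. For large $n$, the boundary is $\log m=cn/(4\sigma^2)$, up to a factor that tends to one as $c\to0$. Below it, all nearly optimal similarity functions use exactly the relevant variables and make the same prediction in the limit. Above it, many of them use different irrelevant variables, and the range of their predictions does not vanish. To leading exponential order, the critical $m$ is the square root of its counterpart in linear regression. The constant 4 comes from a sharp inequality that holds, under Gaussian noise, for every similarity function and all values of the predictors.

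---

How many variables can people consider before a common history stops giving them common beliefs? Argenziano and Gilboa [1] propose a model in which this question has a precise meaning. An agent predicts an outcome by averaging past outcomes, with more weight on cases that resemble the present one. She also learns what resemblance is. Among the ways of weighting the variables, she adopts one that best predicts each past case from the others, net of a cost per variable. The result is an *empirically optimal similarity function* (EOSF).

Two extreme situations are analyzed in [1]. With a fixed set of variables and many observations, all nearly optimal functions use the same variables. With enough variables relative to the observations, there are nearly optimal functions that use different ones. The second result is proved by letting $m$ grow until some variables nearly reproduce the outcomes by chance. Neither result says where agreement ends, so neither classifies a problem that lies between the extremes.

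We answer this question for Gaussian noise and small costs. The answer depends on a single number, the *load*

$$R=\frac{4\sigma^2\log m}{cn}.$$

Under the assumptions of Section 1.2, agents find the right variables and agree on the right prediction when $R$ is bounded below one. When $R$ is bounded above one, every nearly optimal function uses irrelevant variables, there are many rival functions, and their predictions differ (Theorem 2). The critical value does not depend on the true relationship, on the number of relevant variables, or on the densities of the predictors. Once $R$ exceeds two, our lower bound on disagreement is of the order of the noise, however small the cost (Proposition 3).

Three findings lead to this result. The first is an exponential inequality that limits how far luck can improve the leave-one-out fit of any similarity function (Theorem 1). The second is that the similarity functions of [1] reach this limit. They do so through groups of irrelevant variables that happen to place cases with similar errors next to each other. The third is that a nearly optimal fit that beats the truth forces disagreement about new cases.

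In least-squares regression, irrelevant variables do not pay for themselves until $R=2$. Reasoning by similarity therefore begins to overfit at roughly the square root of the number of variables that misleads a regression.

## 1 Model

### 1.1 Similarity and Fit

We follow [1]. A database $B=((x_i,y_i))_{i\le n}$ consists of predictors $x_i\in\mathbb R^m$ and outcomes $y_i\in\mathbb R$. Given a similarity function $s\ge0$, the prediction at a new point $x_p$ and the leave-one-out prediction for case $i$ are

$$\bar y_p=\frac{\sum_l s(x_l,x_p)y_l}{\sum_l s(x_l,x_p)},\qquad \bar y_i=\frac{\sum_{l\ne i}s(x_l,x_i)y_l}{\sum_{l\ne i}s(x_l,x_i)}.$$

A fixed default $y_0$ is used when a denominator vanishes. Put $MSE(s)=n^{-1}\sum_i(y_i-\bar y_i)^2$.

Agents choose among the functions

$$s^w(x,x')=\exp\Big(-\sum_{j\le m}w^j(x^j-x'^j)^2\Big),\qquad w\in[0,\infty]^m,$$

with $\infty\cdot0=0$. They evaluate $w$ by

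$$AMSE(w)=MSE(s^w)+c\,|\mathrm{supp}(w)|,\qquad \mathrm{supp}(w)=\{j:w^j>0\}.$$

We write $MSE(w)$ for $MSE(s^w)$, and $OPT=\inf_w AMSE(w)$. A vector $w$ is an *$\varepsilon$-EOSF* if $AMSE(w)\le OPT+\varepsilon$. No restriction is placed on the weights or on the size of the support.

### 1.2 Data and Disagreement

The variables in $S=\{1,\dots,d\}$ are *informative* and the others are *idle*. Agents do not know which are which.

**Assumption A.** The vectors $x_i^S$ are i.i.d. with a continuous, strictly positive density on $[0,1]^d$, and

$$y_i=f(x_i^S)+\xi_i.$$

The function $f$ is Lipschitz and depends on each of its $d$ arguments. The errors $\xi_i$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$. The array of informative variables, the array of idle variables and the errors are mutually independent. We allow $d=0$, meaning that $f$ is constant.

**Assumption B.** The entries $x_i^j$, $j>d$, are i.i.d. with a continuous, strictly positive density on $[0,1]$.

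The densities, $d$, $f$ and $\sigma$ stay fixed as $n\to\infty$, while $m$ and $\varepsilon>0$ may depend on $n$. We abbreviate "with probability tending to one" to "whp".

Let $x_p$ be a new, independent draw of the predictors. We measure the room for disagreement about this problem by

$$\Delta=\sup\big\{|\bar y_p^{\,w}-\bar y_p^{\,w'}| : w,w'\text{ are }\varepsilon\text{-EOSFs}\big\}.$$

## 2 Results

All proofs are in the Supporting Information.

### 2.1 A Limit on Lucky Fits

An agent who knew the true relationship would have mean squared error $\hat\sigma^2=n^{-1}\sum_i\xi_i^2$. Anyone who does better is fitting noise. Our first result bounds this advantage, and needs neither Assumption A nor Assumption B.

**Theorem 1.** *Fix arbitrary values of the predictors. Let $y=\mu+\xi$, where $\mu\in\mathbb R^n$ is arbitrary and $\xi\sim N(0,\sigma^2I)$.*

*(a) For every fixed similarity function $s\ge0$,*

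$$E\exp\Big\{\frac{n(\hat\sigma^2-MSE(s))}{4\sigma^2}\Big\}\le1.$$

*(b) Let $n\ge5$ and $t>0$. With probability at least $1-e^{1-t}$, every $w\in[0,\infty]^m$ satisfies*

$$MSE(w)\ge\hat\sigma^2-\frac{4\sigma^2}{n}\Big(|\mathrm{supp}(w)|\log(mn^7)+t\Big)-\frac{24\max_i y_i^2}{n^2}.$$

Part (a) does not require symmetry. Its proof covers any leave-one-out averaging rule with nonnegative weights determined by the predictors, including nearest-neighbor rules. By part (b), when $\log m$ is large relative to $\log n$, each variable buys at most about $4\sigma^2\log m/n$ of spurious fit. The load $R$ is the ratio of this amount to the cost of a variable.

### 2.2 The Threshold

**Theorem 2.** *Let $\delta\in(0,1)$. There is $c_0>0$, depending on $\delta$ and on the data generating process, such that the following hold for every fixed $c\in(0,c_0)$ and every $\varepsilon\le\delta c/2$.*

*(i) Suppose that Assumption A holds and $R\le1-\delta$. Then whp every $\varepsilon$-EOSF has support exactly $S$. If also $\varepsilon\log n\to0$, then*

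$$\sup_{w\text{ an }\varepsilon\text{-EOSF}}|\bar y_p^{\,w}-f(x_p^S)|\to0$$

*in probability, and hence $\Delta\to0$ in probability.*

*(ii) Suppose that Assumptions A and B hold, $R\ge1+\delta$, and $\varepsilon\ge n^{-1/5}$. Then whp:*

- *every $\varepsilon$-EOSF uses an idle variable;*
- *there are at least $\lfloor e^{\sqrt n}\rfloor$ $\varepsilon$-EOSFs, no two of which share an idle variable;*
- *the supports of the $\varepsilon$-EOSFs are not closed under union.*

*Moreover, $\liminf_n E\min(\Delta,\sigma)\ge c/\sigma$.*

Having a common support, and failing to be closed under union, are the notions of uniqueness and non-uniqueness used in [1]. A tolerance such as $\varepsilon=n^{-1/5}$ satisfies all the conditions of both parts. The disagreement in (ii) thus persists as agents optimize more and more accurately. Part (i) allows any dependence among the idle variables, both across variables and across observations.

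To see where the constant comes from, let $\sigma=1$ and $f=0$, and write the leave-one-out predictions as $P\xi$. The spurious reduction in total squared error is

$$2\xi^\top P\xi-|P\xi|^2 .$$

Put $\nu=\sum_{i,l}P_{il}^2$. If $P$ is nearly symmetric, a coincidence between two errors is rewarded twice, because each case helps to predict the other. The reduction then behaves like a normal variable with mean $-\nu$ and variance $8\nu$. It reaches $\nu$ with probability about $e^{-\nu/4}$. There are about $m^k$ sets of $k$ idle variables, so the best set should gain $4k\log m$.

The normal approximation holds this far into the tail only if similarity is far from transitive, in the sense that $\mathrm{tr}\,P^3$ is small relative to $\nu$. For equal, large weights on $D$ variables, the ratio is about $(2/3)^{D/2}$. This is why the construction uses groups of idle variables.

The lower bound on $\Delta$ in Theorem 2 shrinks with $c$. At higher loads we obtain one that does not.

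**Proposition 3.** *Suppose that Assumptions A and B hold. Let $R_0>2$ and $\eta>0$. For every sufficiently small fixed $c$, if $R\ge R_0$ and $n^{-1/5}\le\varepsilon\le c/2$, then*

$$\liminf_n E\min(\Delta/\sigma,1)\ge\big(1-\sqrt{2/R_0}\big)^2-\eta .$$

A fixed cost puts the threshold at exponentially many variables. When the outcome is pure noise, the same threshold governs vanishing costs and much smaller $m$.

**Proposition 4.** *Suppose that Assumptions A and B hold with $d=0$, that $\log m/\log n\to\infty$, and that $\log m/n\to0$. Let $c$ vary with $n$ so that $R$ is constant, and let $\varepsilon=o(c)$. If $R<1$, then whp $w=0$ is the only $\varepsilon$-EOSF. If $R>1$, then whp $w=0$ is not an $\varepsilon$-EOSF.*

In particular, the constant 4 in Theorem 1 cannot be lowered.

### 2.3 Second-Order Induction and Model Selection

The prediction rule is the Nadaraya–Watson estimator [2, 3], and learning its weights from data was proposed as a model of beliefs in [4]. Härdle and Marron [5] prove that cross-validation chooses its bandwidth optimally. Hall, Li and Racine [6] show that cross-validation smooths out irrelevant predictors; see [7, 8] for related results. These results concern a fixed number of predictors.

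Comminges and Dalalyan [9] show that the scale $\log m\asymp n$ governs whether a fixed set of relevant variables can be recovered in nonparametric regression. The exponential scale is therefore to be expected. What we determine is the point at which the leave-one-out criterion fails, and what happens to beliefs beyond it.

For linear regression, the corresponding price of $2\sigma^2\log m$ per variable is the risk inflation criterion of Foster and George [10]. Birgé and Massart [11] develop the theory of minimal penalties, and Arlot and Bach [12] extend it to linear smoothers. The constant $4\sigma^2$ also occurs as a sufficient temperature for exponentially weighted averages of least-squares estimators [13]. We know of no earlier statement of Theorem 1(a), or of a matching lower bound for learned similarity.

The proofs borrow Stone's cone argument [14], Frieze's combination of a second moment bound with concentration [15], and the exchange of a test case with a sample case used in stability theory [16].

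## 3 Discussion

### 3.1 Similarity and Least Squares

Argenziano and Gilboa regard overfitting as less of a danger for similarity than for regression, since a fixed database need not admit a perfect similarity fit however many variables there are. The comparison is reversed if one asks when overfitting begins.

Let $f$ be linear. Adding $k$ given idle regressors to the correct regression reduces total squared error by at most a $\sigma^2\chi^2_k$ variable. Since $E\exp(t\chi_k^2/2)=(1-t)^{-k/2}$ for $t<1$, a union bound shows that, for fixed $c$ and $R\le2-\delta$, whp no such addition pays for itself. For small $c$ and $1+\delta\le R\le2-\delta$, a regression user thus has no reason to add to the correct model, while every nearly optimal similarity function uses idle variables.

### 3.2 The Role of Hindsight

Suppose that each case were predicted only from earlier cases. The matrix $P$ would be strictly triangular, so $\det(I-P)=1$. A change of variables then gives Theorem 1(a), with equality, with $2\sigma^2$ in place of $4\sigma^2$. The extra factor of two is the price of letting cases explain one another.

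### 3.3 Common Beliefs

Breiman [17] stressed that very different models can fit the same data equally well. Theorem 2 identifies when this happens to agents who learn similarity. The critical number of observations is $4\sigma^2\log m/c$. Making variables cheaper can therefore destroy agreement, even though neither the history nor the true relationship has changed.

The results have limits. The proofs use Gaussian errors of constant variance. For a given cost, Theorem 2 leaves a window around $R=1$, which closes as $c\to0$. The two functions that disagree most may depend on the new problem $x_p$. Finally, we do not know the true size of $\Delta$ for $1<R\le2$.

## Supporting Information: Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $C,\gamma$ may change from line to line. They may depend on the data generating process and on parameters chosen before $c$. They do not depend on $n$ or, unless stated, on $c$.

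The leave-one-out predictions have the form $Py+b$. The matrix $P=P^w$ is nonnegative with zero diagonal. Each row sums to one, except for zero rows, where $b$ supplies the default $y_0$.

We use four standard facts.

**(F1)** [18] If $v$ has independent centered coordinates with bounded sub-Gaussian norms, then

$$\Pr(|v^\top Mv-Ev^\top Mv|>t)\le2\exp\{-\gamma\min(t^2/\|M\|_F^2,\ t/\|M\|)\},$$

and $\Pr(|a^\top v|>t)\le2\exp(-\gamma t^2/|a|^2)$.

**(F2)** [19] If changing one of $n$ independent arguments changes a function by at most $a$, then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/(na^2))$.

**(F3)** [20] For a standard Gaussian vector $\xi$ and a closed set $A$, $\Pr(\xi\in A)\Pr(\mathrm{dist}(\xi,A)\ge t)\le e^{-t^2/4}$.

**(F4)** [21] For an i.i.d. sample and a class of sets of finite VC dimension, whp every set in the class contains between $np/2-C\log n$ and $2np+C\log n$ sample points, where $p$ is its probability.

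### Three Lemmas on Similarity Weights

**Lemma 1.** *Fix the predictors, $n\ge5$, and a support of size $k$. The vectors with this support fall into at most $n^{7k}$ classes such that, within a class, corresponding rows of $P^w$ differ by at most $6n^{-2}$ in $\ell^1$. Values of $MSE$ within a class differ by at most $24n^{-2}\max_i y_i^2$.*

*Proof.* First specify which weights are infinite. This determines which similarities vanish. The others equal $e^{-D_{il}}$, with $D_{il}$ linear in the finite weights. Classify vectors by the truth values of the inequalities

$$D_{il}-D_{il'}\ge t/n^2,\qquad t\in\mathbb Z,\ |t|\le n^3 .$$

There are at most $h=n^3(2n^3+1)$ inequalities. They produce at most $\sum_{a\le k}\binom ha\le(h+1)^k$ patterns. So there are at most $2^k(h+1)^k\le n^{7k}$ classes.

Take $w,w'$ in one class and a nonzero row $i$. Let $l^*$ minimize $D_{il}$ under $w$. Let $a_l$ and $a_l'$ be the values of $\exp(D_{il^*}-D_{il})$ under $w$ and $w'$. For each $l$, either $|\log(a_l'/a_l)|\le n^{-2}$ or both numbers are at most $e^{-n}$. Since $\sum_l a_l\ge1$, the normalized rows differ by at most $2(e^{1/n^2}-1+ne^{-n})\le6n^{-2}$. The bound on $MSE$ follows. □

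**Lemma 2.** *If $|\mathrm{supp}(w)|\le D$, every column sum of $P^w$ is at most a constant $C_D$ that depends only on $D$. Consequently $\|P^w\|\le\sqrt{C_D}$. Deleting one observation changes the total squared error by at most $(8C_D+4)Y^2$, where $Y=\max(|y_0|,|y_1|,\dots,|y_n|)$.*

*Proof.* Infinite weights split the observations into blocks that can be treated separately. After rescaling, we may assume that similarities are $e^{-|x_i-x_l|^2}$ in $\mathbb R^D$. Fix a column $l$, put $x_l=0$, and tile $\mathbb R^D$ by unit cubes.

A cube at distance $r$ from the origin that contains $q\ge2$ of the other points contributes at most $qe^{-r^2}/((q-1)e^{-D})\le2e^{D-r^2}$ to the column sum. These bounds are summable over cubes.

Now consider points that are alone in their cubes. Boundedly many have norm at most one. Cover $\mathbb R^D$ by finitely many cones, within each of which any two vectors have cosine at least $3/4$. In one cone, let $x_u$ be the lone point of smallest norm greater than one. It contributes at most one. Every other such point satisfies

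$$|x_i-x_u|^2\le|x_i|^2+|x_u|^2-\tfrac32|x_i||x_u|\le|x_i|^2-|x_i|/2 .$$

Thus $P_{il}\le e^{-|x_i|/2}$, which is again summable over cubes. This bounds the column sums. The norm bound follows because row sums are at most one.

Deleting case $l$ changes $\bar y_i$ by at most $2YP_{il}$, and hence its squared error by at most $8Y^2P_{il}$. The squared error of case $l$ is at most $4Y^2$. □

**Lemma 3.** *Let $z_1,\dots,z_n$ be i.i.d. with a continuous positive density on $[0,1]^D$. For finite $w$, put*

$$N(w)=n\prod_{j\le D}\min\{1,(w^j)^{-1/2}\},\qquad Z_w(z)=\sum_l s^w(z_l,z),\qquad p_l=s^w(z_l,z)/Z_w(z).$$

*There is $C_1$ such that whp, uniformly over $z\in[0,1]^D$ and $w$ with $N(w)\ge C_1\log n$,*

$$Z_w(z)\asymp N(w),\qquad \sum_l p_l^2\asymp\frac1{N(w)},\qquad \sum_l p_l|z_l-z|^2\le\frac{C}{\min_j w^j}.$$

*The same holds with any one observation omitted.*

*Proof.* Let $D_l=\sum_j w^j(z_l^j-z^j)^2$. Then $Z_w(z)=\int_0^\infty\#\{l:D_l\le t\}e^{-t}dt$, and $EZ_w(z)\asymp N(w)$. Applying (F4) to sublevel sets of quadratic polynomials gives

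$$\gamma N(w)-C\log n\le Z_w(z)\le CN(w)+C\log n .$$

For large $C_1$, the quantities $Z_{w/2}$, $Z_w$ and $Z_{2w}$ are therefore all of order $N(w)$. Finally, $\sum_l p_l^2=Z_{2w}/Z_w^2$ and $\sum_l p_lD_l\le Z_{w/2}/Z_w$. □

### Proof of Theorem 1

Scale so that $\sigma=1$, and put $A=I-P$. The vector of residuals is $A\xi+\beta$ for a fixed $\beta$. The expectation in (a) equals

$$(2\pi)^{-n/2}\int\exp\Big(-\frac{|\xi|^2+|A\xi+\beta|^2}4\Big)d\xi\ \le\ \det\Big(\frac{I+A^\top A}2\Big)^{-1/2},$$

where the inequality follows by completing the square. We show that the determinant is at least one.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P$. They lie in the closed unit disc. Put $A$ in triangular form by a unitary change of basis. By Cauchy–Binet, $\det(I+A^*A)$ is the sum of the squared moduli of all square minors, including the empty one. Keeping only the principal minors gives

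$$\det\Big(\frac{I+A^\top A}2\Big)\ge\prod_i\frac{1+|1-\lambda_i|^2}2. \tag{1}$$

We claim that

$$\log\frac{1+|1-\lambda|^2}2\ \ge\ \mathrm{Re}\Big(-\lambda+\frac{\lambda^3}6+\frac{\lambda^4}{16}\Big)\qquad\text{for }|\lambda|\le1. \tag{2}$$

Let $x=\mathrm{Re}\,\lambda$ and $u=(\mathrm{Im}\,\lambda)^2$. The difference between the two sides is

$$F(x,u)=\log\Big(1-x+\frac{x^2+u}2\Big)+x-\frac{x^3-3xu}6-\frac{x^4-6x^2u+u^2}{16}.$$

It is concave in $u$, so it suffices to check $u=0$ and $u=1-x^2$.

For $u=0$, we have $F(0,0)=0$ and

$$\frac{d}{dx}F(x,0)=\frac{x^3(2-x^2)}{4(2-2x+x^2)}.$$

This has the sign of $x$, so $F(x,0)\ge0$.

For $u=1-x^2$,

$$F(x,1-x^2)=\log(\tfrac32-x)+\tfrac32x+\tfrac12x^2-\tfrac23x^3-\tfrac12x^4-\tfrac1{16}.$$

Its derivative is $q(x)/(\tfrac32-x)$, where $q(x)=\tfrac54-4x^2-x^3+2x^4$ and $q'(x)=x(8x^2-3x-8)$. The minimum of $q$ on $[-1,0]$ is attained at $(3-\sqrt{265})/16$, where $q>0.015$. On $[0,1]$, $q$ is decreasing. Thus $F(x,1-x^2)$ first increases and then decreases. Its endpoint values, $\log\frac52-\frac{43}{48}$ and $\frac{37}{48}-\log2$, are positive. This proves (2).

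By (1) and (2), the logarithm of the determinant is at least

$$-\mathrm{tr}\,P+\tfrac16\mathrm{tr}\,P^3+\tfrac1{16}\mathrm{tr}\,P^4 .$$

This is nonnegative because $P$ has nonnegative entries and zero diagonal. Part (a) follows.

For (b), apply (a) and Markov's inequality to one representative of each class in Lemma 1. The total probability of failure is at most

$$\sum_k\binom mk n^{7k}(mn^7)^{-k}e^{-t}\le e^{1-t}.$$

Lemma 1 extends the bound from the representatives to all $w$. □

### Proof of Theorem 2(i)

**Step 1: a benchmark.** Write $f$ also for the vector $(f(x_i^S))_i$, and put $\beta_w=f-P^wf-b$. Since $\mathrm{tr}\,P^w=0$, the conditional mean of $MSE(w)-\hat\sigma^2$ given the predictors is $(|\beta_w|^2+\sigma^2\|P^w\|_F^2)/n$.

For $w$ supported in $S$, Lemma 2 bounds $\|P^w\|$, we have $|\beta_w|\le C\sqrt n$, and Lemma 1 gives polynomially many classes. By (F1), whp and uniformly over these $w$,

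$$MSE(w)=\hat\sigma^2+\frac{|\beta_w|^2+\sigma^2\|P^w\|_F^2}{n}+O(n^{-1/3}). \tag{3}$$

Let $w_*$ put weight $n^{1/d}$ on each informative variable and zero elsewhere, so that $N(w_*)=\sqrt n$. Lemma 3 and the Lipschitz condition give, whp,

$$MSE(w_*)\le\hat\sigma^2+O(n^{-\gamma}). \tag{4}$$

If $d=0$, this holds for $w_*=0$. Every $\varepsilon$-EOSF therefore has

$$AMSE(w)\le\hat\sigma^2+cd+\delta c/2+o(1). \tag{5}$$

**Step 2: few idle variables are used.** There are at most $2^dm^k/k!$ supports with $k$ idle variables, each with at most $n^{7(k+d)}$ classes. Repeating the union bound of Theorem 1(b) shows that whp, for all $k$ and all $w$ with $k$ idle variables,

$$MSE(w)\ge\hat\sigma^2-\frac{4\sigma^2}{n}\big(k\log(mn^7)+(7d+1)\log n\big)-o(1).$$

If $w$ uses $d'$ informative variables, then $R\le1-\delta$ gives

$$AMSE(w)\ge\hat\sigma^2+cd'+(\delta-o(1))ck-o(1).$$

Compare this with (5). Every $\varepsilon$-EOSF has $k\le(d+1)/\delta$, and $k=0$ if $d'=d$.

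**Step 3: no informative variable is omitted.** Let $D=d+\lceil(d+1)/\delta\rceil$, which does not depend on $c$. For $d\ge1$, put

$$v=\min_{j\in S}E\,\mathrm{Var}\big(f(x^S)\mid x^{S\setminus\{j\}}\big).$$

Assumption A implies $v>0$.

Fix $j\in S$ and condition on all variables except $x^j$. This fixes $P^w$, and the classes of Lemma 1, for all $w$ with $w^j=0$. The outcomes are conditionally independent and uniformly sub-Gaussian. Whp their average conditional variance is at least $\sigma^2+3v/4$. Since $\bar y_i$ is conditionally independent of $y_i$, the conditional mean of $MSE(w)$ is also at least this large.

If $|\mathrm{supp}(w)|\le D$, Lemma 2 and (F1) bound the conditional probability that $MSE(w)<\sigma^2+v/2$ by $Ce^{-\gamma n}$. There are at most $\exp(Dcn/(4\sigma^2)+o(n))$ classes. Choose $c_0$ so that $Dc_0/(4\sigma^2)<\gamma$ and $(d+1)c_0<v/2$. Then whp no such $w$ satisfies (5). Together with Step 2, this proves that all $\varepsilon$-EOSFs have support $S$.

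**Step 4: predictions.** Suppose that $\varepsilon\log n\to0$. If $d=0$, the prediction is the sample mean, so assume $d\ge1$. An $\varepsilon$-EOSF has $MSE(w)\le MSE(w_*)+\varepsilon$. By (3) and (4), whp and uniformly,

$$\frac{|\beta_w|^2+\sigma^2\|P^w\|_F^2}{n}=o(1/\log n). \tag{6}$$

An infinite weight would make all predictions equal to $y_0$, contradicting (6). So $w$ is finite.

We next show that $N(w)/\log n\to\infty$ uniformly. For vectors with $N(w)\ge C_1\log n$, this follows from (6) and Lemma 3. If $N(w)<C_1\log n$, choose $t<1$ with $N(tw)=C_1\log n$. Convexity of $t\mapsto\log Z_{tw}$ implies that $Z_{2tw}/Z_{tw}^2$ is nondecreasing in $t$. Hence

$$\|P^w\|_F^2\ge\|P^{tw}\|_F^2\ge\gamma n/\log n,$$

which contradicts (6).

We also have $\min_{j\in S}w^j\to\infty$ uniformly. Write $s_{il}=s^w(x_i,x_l)$ and $Z_i=\sum_{l\ne i}s_{il}$. Symmetry, Lemma 3 and (6) give

$$\tfrac12\sum_{i\ne l}s_{il}(f_i-f_l)^2=\sum_i Z_if_i\beta_{w,i}=o(nN(w)). \tag{7}$$

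Since $f$ depends on $x^j$, there are a box $U$ in the other coordinates and intervals $T,T'$, all of positive size, such that the values of $f$ on $U\times T$ and on $U\times T'$ are a positive distance apart. At least $\gamma n$ observations lie in $U\times T$. For each of them, $U\times T'$ contains a box of volume at least $\gamma N(w)/n$ on which its similarity is at least $e^{-w^j-d}$. By (F4), this box contains at least $\gamma N(w)$ observations. The left side of (7) is therefore at least $\gamma e^{-w^j}nN(w)$, which forces $w^j\to\infty$.

By Lemma 3, the bias at $x_p$ now tends to zero uniformly. For each fixed $w$ with $N(w)\ge a_n\log n$, where $a_n\to\infty$ is deterministic, the noise term $\sum_l p_l\xi_l$ is conditionally Gaussian with variance $o(1/\log n)$. Lemma 1, applied with $x_p$ as an extra point, reduces these vectors to polynomially many representatives. A union bound shows that the noise terms also tend to zero uniformly. □

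### Attaining the Bound

**Lemma 4.** *Suppose that Assumptions A and B hold. Let $\delta,\theta\in(0,1)$ and $k_0\ge1$. There are $k\ge k_0$ and $c_0>0$ with the following property. If $c=c_n\le c_0$, $nc\to\infty$ and $R\ge1+\delta$, then with probability at least $1-\theta-o(1)$ there is a finite $w$, supported on $S$ and $k$ idle variables, such that*

$$|\xi|^2-|(I-P^w)\xi|^2\ge(1+\delta/2)kcn.$$

*If $c$ is fixed, we may also require $|(I-P^w)f|^2=o(n)$.*

*Proof.* Scale so that $\sigma=1$. Put $\eta=\min(\delta/100,\theta/6)$. Choose $k\ge k_0$ such that $D=d+k$ satisfies $(2/3)^{D/2}\le\eta^2$. Define $\alpha,\nu,N,\lambda$ by

$$\alpha=\frac{(1+\delta)c}4,\qquad \nu=4(1-\eta)k\alpha n,\qquad N=2^{-D/2}\frac n\nu=n\Big(\frac\pi\lambda\Big)^{D/2}.$$

Then $N\asymp1/c$, while $\nu$ and $\lambda$ tend to infinity with $n$. We use only the first $\lfloor e^{\alpha n}\rfloor$ variables.

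For a set $J$ of $k$ idle variables, put weight $\lambda$ on each variable in $S\cup J$, and let $P=P_J$ be the resulting matrix. Let $z_i=x_i^{S\cup J}$. Its density $g$ is the same for all $J$, and has minimum $g_*>0$. Define a symmetric matrix $H$ with zero diagonal by

$$H_{il}=\frac{e^{-\lambda|z_i-z_l|^2}}{N\sqrt{g(z_i)g(z_l)}}\qquad(i\ne l).$$

Let $\rho_i$ be its row sums. Obtain $\tilde H$ from $H$ by setting to zero row and column $i$ whenever $\rho_i>1+\eta$. Put $\Theta=\Theta_J=(1-2\eta)\tilde H$.

The matrix $\Theta$ is symmetric and nonnegative, with row sums at most $1-\eta$. Because the Gaussian kernel is positive semidefinite, its eigenvalues are at least $-1/(Ng_*)$. For small $c_0$ they therefore lie in $[-\eta,1-\eta]$.

**Step 1: most sets are regular.** Gaussian integration gives

$$E\|H\|_F^2=(1+o(1))\nu,\qquad E\,\mathrm{tr}\,H^3\le3^{-D/2}\frac nN\le\eta^2\nu .$$

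We have $E[H_{12}^2\mid z_1]\le C/(nN)$ and $EH_{12}^4\le C/(nN^3)$. Terms with disjoint indices are independent, so $\mathrm{Var}\|H\|_F^2\le C\nu$.

We claim that, as $\min(N,\lambda)\to\infty$,

$$E\|P-H\|_F^2+E\|\tilde H-H\|_F^2=o(\nu). \tag{8}$$

Put $Z_i=\sum_{l\ne i}e^{-\lambda|z_i-z_l|^2}$. Its conditional mean given $z_i$ is at least $2\gamma N$. By Chernoff's bound, $\Pr(Z_i<\gamma N)\le e^{-\gamma N/4}$. Let $\tilde P$ be $P$ with these rows set to zero. Each row of $P$ has norm at most one, so

$$E\|P-\tilde P\|_F^2\le ne^{-\gamma N/4}=o(\nu).$$

Now reweight the distribution of the sample by $H_{12}^2/EH_{12}^2$. The pair $(z_1,z_2)$ then has density proportional to $e^{-2\lambda|z_1-z_2|^2}$, and the other points are unaffected. Whp, $z_1$ and $z_2$ are within $\lambda^{-1/4}$ of each other and farther than that from the boundary.

Given such a pair, $Z_1/N$, $\rho_1$ and $\rho_2$ have variances $O(1/N)$. Their means are $g(z_1)+o(1)$, $1+o(1)$ and $1+o(1)$. Thus $\tilde P_{12}/H_{12}$ and $\tilde H_{12}/H_{12}$ tend to one in probability under the reweighted distribution. Both ratios are bounded, so they converge in mean square. Multiplying by $E\|H\|_F^2$ proves (8).

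Call $J$ *regular* if

$$\big|\|H\|_F-\sqrt\nu\big|\le\eta\sqrt\nu,\quad \|P-H\|_F\le\eta\sqrt\nu,\quad \|\tilde H-H\|_F\le\eta\sqrt\nu,\quad \mathrm{tr}\,H^3\le\eta\nu .$$

For small $c_0$, the inequalities of Chebyshev and Markov show that $J$ is regular with probability at least $1-3\eta-o(1)$.

If $c$ is fixed, then $\lambda\asymp n^{2/D}$. For each $r>0$, whp every point has a neighbor within $r/2$. Points farther than $r$ then receive total weight at most $ne^{-3\lambda r^2/4}\to0$. Hence $|(I-P)f|^2/n$ is whp below a deterministic sequence tending to zero. In this case we add that condition to the definition of regularity.

By Markov's inequality, with probability at least $1-\theta-o(1)$ at least half of all sets are regular. The family $\mathcal J$ of regular sets then has at least $\gamma e^{k\alpha n}$ members.

**Step 2: a favorable distribution for each regular set.** Fix the predictors. Let $Q_J=N(0,I+\Theta_J)$, and let $L_J$ be its density relative to $N(0,I)$. Under $Q_J$, the variance of $\log L_J$ is $\|\Theta\|_F^2/2$. Summing over the eigenvalues $t$ of $\Theta$, its mean is

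$$\tfrac12\sum_t\big(t-\log(1+t)\big)\le\frac{\|\Theta\|_F^2}{4(1-\eta)}\le\frac{(1-\eta)\nu}4 .$$

Here we used $\|\Theta\|_F\le(1-2\eta)\|H\|_F\le(1-\eta)\sqrt\nu$.

The quantity to be bounded below is $\xi^\top M\xi$, where $M=M_J=P+P^\top-P^\top P$. Since $\mathrm{tr}\,P=0$, its mean under $Q_J$ is

$$\|\Theta\|_F^2-\|P-\Theta\|_F^2-\mathrm{tr}(P\Theta P^\top).$$

Regularity gives $\|\Theta\|_F^2\ge(1-8\eta)\nu$ and $\|P-\Theta\|_F\le5\eta\sqrt\nu$. It also gives

$$\mathrm{tr}(P\Theta P^\top)\le\mathrm{tr}\,\Theta^3+\|P-\Theta\|_F(\|P\|_F+\|\Theta\|_F)\le(11\eta+5\eta^2)\nu .$$

So the mean is at least $(1-20\eta)\nu$.

By Lemma 2, $\|M\|\le C$ and $\|M\|_F^2\le C\nu$. Both $\mathrm{Var}_{Q_J}(\xi^\top M\xi)$ and $E_{Q_J}|M\xi|^2$ are therefore $O(\nu)$. For a suitable $C$ and large $n$, the closed set

$$A_J=\big\{\xi:\ L_J(\xi)\le e^{\nu/4},\ \ \xi^\top M_J\xi\ge(1-21\eta)\nu,\ \ |M_J\xi|^2\le C\nu\big\}$$

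has $Q_J(A_J)\ge1/2$.

**Step 3: distinct sets overlap little.** Let $J\ne J'$, and write $\Theta'=\Theta_{J'}$. Gaussian integration under $N(0,I)$ gives $E[L_JL_{J'}]=\det(I-\Theta\Theta')^{-1/2}$. The integral converges because both covariance matrices are smaller than $2I$. Expanding the logarithm, and using $|\mathrm{tr}\,X^r|\le\|X\|_F^2\|X\|^{r-2}$ for $r\ge2$, we get

$$\log E[L_JL_{J'}]\le\mathrm{tr}(\Theta\Theta')+\eta^{-1}\mathrm{tr}(\Theta^2\Theta'^2). \tag{9}$$

Choose $j\in J'\setminus J$ and put $\omega_{il}=\exp(-\lambda(x_i^j-x_l^j)^2/4)$. Then

$$\Theta'_{il}\le\frac{\omega_{il}}{Ng_*},\qquad(\Theta'^2)_{il}\le\frac{2\omega_{il}}{Ng_*}.$$

The second bound holds because, in any two-step path from $i$ to $l$, one step covers at least half the distance in coordinate $j$. Diagonal entries of $\Theta^2$ and $\Theta'^2$ are at most $1/(Ng_*)$. The right side of (9) is thus at most

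$$\frac CN\Big(T_{J,j}+\frac nN\Big),\qquad T_{J,j}=\sum_{i\ne l}(\Theta+\Theta^2)_{il}\,\omega_{il}.$$

Condition on the variables in $S\cup J$. The mean of $T_{J,j}$ is at most $Cn\lambda^{-1/2}$, and changing one $x_i^j$ changes it by at most 4. By (F2), it exceeds its mean by $3n\sqrt{(k+1)\alpha}$ with probability at most $\exp(-9(k+1)\alpha n/8)$. There are at most $e^{(k+1)\alpha n}$ pairs $(J,j)$. Hence whp, simultaneously for all $J\ne J'$,

$$E[L_JL_{J'}]\le e^{\zeta\nu},\qquad\zeta=C\sqrt c+o(1). \tag{10}$$

**Step 4: the actual errors.** Fix predictors for which (10) and the conclusion of Step 1 hold. Put

$$W=|\mathcal J|^{-1}\sum_{J\in\mathcal J}L_J\mathbf 1_{A_J},\qquad A=\bigcup_{J\in\mathcal J}A_J .$$

Under $N(0,I)$ we have $EW\ge1/2$. Since $\nu/4=(1-\eta)k\alpha n$, for large $n$

$$EW^2\le\frac{e^{\nu/4}}{|\mathcal J|}+e^{\zeta\nu}\le2e^{\zeta\nu}.$$

By Cauchy–Schwarz, $\Pr(\xi\in A)\ge e^{-\zeta\nu}/8$. By (F3), whp there are $J\in\mathcal J$ and $\xi'\in A_J$ with $|\xi-\xi'|^2\le4\zeta\nu+\sqrt\nu$. For small $c_0$ and large $n$,

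$$\xi^\top M_J\xi\ge\xi'^\top M_J\xi'-2|M_J\xi'||\xi-\xi'|-\|M_J\||\xi-\xi'|^2\ge(1-22\eta)\nu .$$

Finally, $(1-22\eta)\nu\ge(1-23\eta)(1+\delta)kcn\ge(1+\delta/2)kcn$. □

### From Overfitting to Disagreement

**Lemma 5.** *Suppose that Assumptions A and B hold. Fix $c>0$, and let $n^{-1/5}\le\varepsilon\le c/2$ and $\liminf\,(\log m)/n>0$. Suppose that for some $a\ge c$,*

$$OPT\le\sigma^2-a+o(1) \tag{11}$$

*with probability bounded away from zero. Then the three listed conclusions of Theorem 2(ii) hold whp, and $\liminf E\min(\Delta,\sigma)\ge a/\sigma$.*

*Proof.* Here constants may depend on $c$. We have $MSE(0)\to V=\mathrm{Var}(y_1)$. So whp no vector with more than $D=\lceil V/c\rceil+2$ variables is within $c$ of the optimum.

**Concentration.** For a set $U$ of idle variables, let $\Phi(U)$ be the infimum of $AMSE$ over vectors supported on at most $D$ variables of $S\cup U$. Compute it with the errors clipped to $[-\log n,\log n]$. Write $\Phi$ when $U$ consists of all idle variables. Whp clipping changes nothing and $\Phi=OPT$.

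The observations are independent. By Lemma 2, replacing one changes $\Phi(U)$ by at most $C\log^2n/n$. By (F2),

$$\Pr(|\Phi(U)-E\Phi(U)|>t)\le2\exp(-\gamma nt^2/\log^4n). \tag{12}$$

In particular, (11) holds whp. By (3), vectors supported in $S$ have $MSE\ge\sigma^2-o(1)$. Since $\varepsilon\le a/2$, every $\varepsilon$-EOSF uses an idle variable.

**Multiplicity.** Let $G=\lfloor e^{\sqrt n}\rfloor$, and choose a uniformly random set $U$ of $\lfloor(m-d)/G\rfloor$ idle variables. By symmetry, $E\Phi(U)$ has the same value $\phi$ for every set of this size.

Given the data, $U$ contains the idle variables of any specified $(\varepsilon/8)$-minimizer for $\Phi$ with probability at least $(2G)^{-D}$. So

$$\Pr\big(\Phi(U)\le\Phi+\varepsilon/8\big)\ge(2G)^{-D}.$$

With $t=\varepsilon/8$, the bound in (12) is at most $2\exp(-\gamma n^{3/5}/\log^4n)$, which is much smaller. There is therefore an outcome at which $\Phi(U)\le\Phi+\varepsilon/8$ and both quantities are within $\varepsilon/8$ of their means. Hence $\phi\le E\Phi+3\varepsilon/8$.

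Now fix $G$ disjoint sets of this size. By (12) and a union bound, whp each satisfies $\Phi(U)\le OPT+5\varepsilon/8$. Each thus supplies an $\varepsilon$-EOSF with its own nonempty set of idle variables. The union of $D+1$ of these supports is too large to be the support of an $\varepsilon$-EOSF.

**Predictions.** Draw a database $B^+$ of $n+1$ observations, and let $B^{-i}$ omit observation $i$. Each pair $(B^{-i},x_i)$ has the distribution of $(B,x_p)$. Let $I_i$ be the smallest closed interval containing the predictions at $x_i$ of all $\varepsilon$-EOSFs of $B^{-i}$. Its length $\Delta_i$ is distributed as $\Delta$, and $(I_i,x_i)$ is independent of $\xi_i$.

By Lemma 2, whp the values of $AMSE$ in $B^+$ and $B^{-i}$ differ by at most $C\log^2n/n=o(\varepsilon)$, for all $i$ and all vectors with at most $D$ variables. Applied to $w=0$, this also shows that the bound $D$ is valid in all these databases.

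Let $w^+$ be a $(1/n)$-EOSF of $B^+$. Whp it is then an $\varepsilon$-EOSF of every $B^{-i}$, so its leave-one-out prediction for case $i$ lies in $I_i$. By (11), whp

$$\frac1{n+1}\sum_i\mathrm{dist}(y_i,I_i)^2\le MSE_{B^+}(w^+)\le\sigma^2-a+o(1). \tag{13}$$

Fix $T>0$ and let $h(t)=\min(t^2,T)$. Among intervals of a given length, the one centered at the mean has the largest Gaussian probability. Therefore

$$E\,h(\mathrm{dist}(y_i,I_i))\ge E\,h\big((|\xi_i|-\Delta_i/2)_+\big)\ge Eh(\xi_i)-E\min(\Delta_i|\xi_i|,\xi_i^2).$$

By independence, the last expectation is at most $\sigma E\min(\Delta,\sigma)$. Since $h$ is bounded, (13) shows that the left side is at most $\sigma^2-a+o(1)$. Thus

$$\sigma\liminf E\min(\Delta,\sigma)\ge a-\sigma^2+Eh(\xi_1).$$

Let $T\to\infty$. □

### Proof of Theorem 2(ii)

Apply Lemma 4 with $\theta=1/2$ and $k_0\ge2(d+1)/\delta$. The vector it supplies has $|(I-P^w)f|=o(\sqrt n)$ and $|(I-P^w)\xi|\le|\xi|$. Hence, with probability at least $1/2-o(1)$,

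$$AMSE(w)\le\sigma^2-(1+\delta/2)kc+(d+k)c+o(1)\le\sigma^2-c+o(1).$$

Apply Lemma 5 with $a=c$. □

### Proof of Proposition 3

Scale so that $\sigma=1$. Choose $R_1\in(2,R_0)$, and put

$$\tau^2=R_1c/2,\qquad k=\Big\lceil\big(\sqrt{R_1/2}-1\big)/\tau^2\Big\rceil .$$

Let $\varphi(x)$ be the affine function that gives an idle variable mean zero and variance one. Let $\psi(\xi)$ be $\xi$ clipped symmetrically and rescaled to variance one. By clipping at a high level, we can make $\varrho=E[\xi\psi(\xi)]$ as close to one as we wish.

Consider a tilted law under which, given the informative variables and the errors, the entries of $k$ idle columns are independent. In row $i$ they have density $1+\tau\psi(\xi_i)\varphi(x)$ relative to their original law. This is positive for small $c$. The expected log likelihood ratio per entry is $\tau^2/2+O(\tau^3)$. For small $c$, it is less than some $\alpha<R_0c/4$.

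We can select $k$ actual columns whose joint law with the informative variables and errors is within $o(1)$ of this law in total variation. Divide the idle columns into $k$ groups of nearly equal size. Accept a column with likelihood ratio $L$ with probability $Le^{-\alpha n}\mathbf 1\{L\le e^{\alpha n}\}$, and take the first accepted column in each group. Given the errors, an accepted column has the tilted law conditioned on $L\le e^{\alpha n}$. By the law of large numbers, this event has tilted probability tending to one. Each group has at least $e^{R_0cn/4}/(2k)$ columns, so whp each supplies an accepted column.

Under the tilted law the observations are i.i.d. The $d+k$ predictors have a continuous positive density. The regression function is Lipschitz, being $f$ plus a ratio of polynomials with positive denominator. The conditional variance is bounded. Put weight $n^{1/(d+k)}$ on each of these predictors. By Lemma 3, the average squared difference between the leave-one-out predictions and the regression function tends to zero in probability. So $MSE$ converges to the smallest mean squared error attainable from these predictors.

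For $X=\sum_j\varphi(x^j)$, summed over the selected columns, we have $E[X\xi]=k\tau\varrho$ and $EX^2\le k+k^2\tau^2$. Predicting by $f$ plus the best multiple of $X$ shows that whp

$$OPT\le1-\varrho^2\frac{k\tau^2}{1+k\tau^2}+c(k+d)+o(1).$$

As $c\to0$ and $\varrho\to1$, the right side without the last term tends to $1-(1-\sqrt{2/R_1})^2$. Choose $R_1$ near $R_0$, then $\varrho$ near one, then $c$ small, and apply Lemma 5. □

### Proof of Proposition 4

Since $f$ is constant, $MSE(0)=\hat\sigma^2+O_P(1/n)$. Also $c\to0$ and $nc\to\infty$.

Suppose that $R<1$. Theorem 1(b) with $t=\log n$ shows that whp every $w\ne0$ satisfies

$$AMSE(w)\ge\hat\sigma^2+(1-R-o(1))\,c\,|\mathrm{supp}(w)|>AMSE(0)+\varepsilon .$$

Suppose that $R>1$, and choose $\delta\in(0,1)$ with $R\ge1+\delta$. For finite $w$ we have $(I-P^w)f=0$. By Lemma 4, with probability at least $1-\theta-o(1)$,

$$OPT\le\hat\sigma^2-\delta c/2<AMSE(0)-\varepsilon .$$

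Because $c\to0$, this applies to every $\theta>0$. □
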